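# Limiting bias-reduced Amoroso kernel density estimators of arbitrary and increasing order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Igarashi and Kakizawa (2017b) corrected the Amoroso kernel density estimator by its first derivative in the smoothing parameter, and obtained a mean integrated squared error (MISE) of order $n^{-8/9}$. We use the first $p-1$ derivatives and let the smoothing parameter shrink toward the origin. For every kernel exponent $\gamma\ne0$ and every fixed $p$, we obtain a MISE expansion with rate $n^{-4p/(4p+1)}$, if the density is bounded and has $2p$ derivatives satisfying weighted bounds. With $p=\lceil\log n\rceil$, the MISE is $O(n^{-1}\log^2n)$ uniformly over the densities that are holomorphic and bounded by $M/(1+|z|)$ in a given sector. We prove that this rate is minimax when $M\ge3$. A single nonnegative, data-driven estimator attains it, and also has MISE $o(n^{-8/9})$ at each density satisfying the assumptions of Igarashi and Kakizawa. The shrinking is needed: for their kernels with $\gamma\neq1$, no additive correction of fixed order with a constant smoothing parameter improves on $n^{-10/11}$ when $f''(0)\ne0$.

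Keywords: nonparametric density estimation; asymmetric kernel; Amoroso kernel; bias reduction; minimax rate

MSC: 62G07; 62G20

## 1. Introduction

A symmetric kernel applied to nonnegative data puts mass on the negative axis, and the resulting estimator is generally inconsistent at the origin. Asymmetric kernels, such as the gamma kernel of Chen (2000), avoid this defect. Their usual MISE rate is $n^{-4/5}$, and further smoothness does not help without a bias correction; see Ouimet (2026) for a minimax analysis of the gamma kernel. This paper asks how far a correction by derivatives in the smoothing parameter can be taken.

### 1.1. Asymmetric kernel density estimation

Fix $\gamma\ne0$ and $c\ge1$. For $\rho>0$, let $\alpha_\gamma(\rho)=\rho/\gamma$ if $\gamma>0$ and $\alpha_\gamma(\rho)=(\rho+1)/|\gamma|$ if $\gamma<0$. Let $\beta_\gamma(\rho)=\rho\,\Gamma(\alpha_\gamma(\rho))/\Gamma(\alpha_\gamma(\rho)+1/\gamma)$. The Amoroso kernel density estimator of Igarashi and Kakizawa (2017a) is

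$$
\widehat f_b(x)=\frac1n\sum_{i=1}^nK_b(x,X_i),\qquad K_b(x,s)=\frac{|\gamma|s^{\alpha\gamma-1}e^{-\{s/(b\beta)\}^\gamma}}{(b\beta)^{\alpha\gamma}\Gamma(\alpha)},\tag{1}
$$

where $b>0$, $\alpha=\alpha_\gamma(x/b+c)$ and $\beta=\beta_\gamma(x/b+c)$. The gamma kernel is the case $\gamma=1$.

### 1.2. Bias reduction by extrapolation

Let $\mathbf a=(a_1,\dots,a_p)\in(0,\infty)^p$ and $\Pi(\mathbf a)=a_1\cdots a_p$. Interpolate a smooth function $F$ at $a_1b,\dots,a_pb$ by a polynomial of degree less than $p$, using derivatives at repeated nodes. Write $T_{\mathbf a,b}[F]$ for the value of this polynomial at zero. Then

$$
T_{\mathbf a,b}[F]=\sum_{j,k}\omega_{jk}b^kF^{(k)}(a_jb),\tag{2}
$$

where $j$ runs over the distinct nodes and the weights do not depend on $b$. Also,

$$
T_{\mathbf a,b}[1]=1,\qquad T_{\mathbf a,b}[z^k]=0\quad(1\le k<p),\qquad T_{\mathbf a,b}[z^p]=(-1)^{p-1}\Pi(\mathbf a)b^p.\tag{3}
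$$

The *limiting* case $\mathbf a=\mathbf 1_p=(1,\dots,1)$ is

$$
T_{\mathbf 1_p,b}[F]=\sum_{k=0}^{p-1}\frac{(-b)^k}{k!}F^{(k)}(b).
$$

Corrections of this kind go back to Schucany and Sommers (1977). For the Gaussian kernel, the limiting case gives the kernels of Wand and Schucany (1990).

Igarashi and Kakizawa (2017b), referred to below as IK, studied $T_{\mathbf 1_2,b}[\widehat f_\cdot(x)]$. Their Theorem 4 gives a MISE expansion with rate $n^{-8/9}$. It assumes that:

- $f$ and its first four derivatives are bounded, and $f^{(4)}$ is Hölder continuous;
- $f''$, $xf^{(3)}$ and $x^2f^{(4)}$ are square integrable;
- a moment of order greater than 24, depending on the Hölder exponent, is finite;
- $c>1$ if $\gamma<0$.

Their Corollary 5 shows that coincident nodes are best when $p=2$. Their Theorem 9 gives the same rate for a nonnegative variant, in a weighted MISE and under a lower bound on $f$.

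Igarashi and Kakizawa (2020) later reached $n^{-4p/(4p+1)}$ for a given integer $p$, under conditions on the kernel. This is the fastest rate that we know of for bias-corrected asymmetric kernel estimators.

### 1.3. Overview of the paper

We evaluate (2) at a smoothing parameter that decreases as $x\to0$, and prove the following.

1. Every Amoroso kernel attains $n^{-4p/(4p+1)}$ for every fixed $p$, under weighted smoothness of order $2p$ and with no Hölder or moment assumption (Theorem 1). Coincident nodes minimize the asymptotic MISE (AMISE) at every order (Corollary 2).
2. The order may increase with $n$. On classes of densities holomorphic in a sector, the MISE is then $O(n^{-1}\log^2n)$, which is faster than $n^{-4p/(4p+1)}$ for every $p$ (Theorem 3). No estimator has a better uniform rate on these classes, provided that their radius is at least 3 (Theorem 4).
3. One nonnegative estimator with no tuning constants attains that rate. Its unweighted MISE is $o(n^{-8/9})$ under assumptions weaker than those of IK (Theorem 5).
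4. Raising the order alone does not give these results. For the kernels of IK with $\gamma\ne1$, a constant smoothing parameter and $f''(0)\ne0$, no fixed $\mathbf a$ improves on $n^{-10/11}$ (Theorem 6).

Several ideas come from elsewhere. Refining toward an endpoint while raising the order is the principle of $h$-$p$ approximation (Gui and Babuška (1986)). Functions holomorphic in a sector are standard in sinc approximation, where a squared logarithm also appears (Stenger (1993)). Smoothing on a multiplicative scale was studied by Mnatsakanov and Sarkisian (2012) and Geenens (2017). Rates within a logarithmic factor of $n^{-1}$ are known for other estimators on other classes; see, e.g., Comte and Genon-Catalot (2018). The main technical work here is to bound the corrected Amoroso kernel uniformly in $p$.

Section 2 defines the estimators, Section 3 states the results, and the Appendix contains the proofs.

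**Notation** We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$, $MISE[\widehat f]=E\|\widehat f-f\|^2$, and $\mathcal D=x\,d/dx$. The indicator of $S$ is $\chi_S$. Limits are as $n\to\infty$ unless stated otherwise.

## 2. Graded Amoroso kernel density estimation for nonnegative data

Throughout, we assume:

A1. $X_1,\dots,X_n$ are independent, with a common bounded density $f$ on $[0,\infty)$.

### 2.1. New bias-reduced estimators

Let $g_p(x)=\{\min(1,x)\}^{2p/(2p+1)}$. For a fixed order, we use the *graded* estimator

$$
\widehat f^{(G)}_{b,\mathbf a}(x)=T_{\mathbf a,\,bg_p(x)}[\widehat f_\cdot(x)]\,\chi_{\{x\ge1/n\}}.\tag{4}
$$

For an increasing order, we use the *proportional* estimator

$$
\widehat f^{(P)}_{t,p}(x)=\sum_{k=0}^{p-1}\frac{(-b)^k}{k!}\frac{\partial^k}{\partial b^k}\widehat f_b(x)\bigg|_{b=tx}\chi_{\{x\ge1/n\}},\qquad t>0.\tag{5}
$$

### 2.2. Some comments on the estimators

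When $\mathbf a=\mathbf 1_2$, the estimator (4) agrees with the additive estimator of IK on $[1,\infty)$.

The moments of the Amoroso kernel have expansions in powers of $b/x$. Extrapolation removes terms of these expansions, so it is effective where $b/x$ is small. Grading keeps this ratio small on all of $[1/n,\infty)$.

The interval $[0,1/n)$ contributes $O(n^{-1})$ to the MISE. The value zero could be replaced there by any estimator with a uniformly bounded second moment, without changing the rates.

## 3. Main results: asymptotic properties

### 3.1. Estimators of fixed order

For integers $r,p\ge1$, we use the following assumptions.

A2[$r$]. $f$ is $r$ times continuously differentiable on $(0,\infty)$, and, for $j=1,\dots,r$,
$$
\sup_{0<x\le1}x^j|f^{(j)}(x)|<\infty,\qquad\int_1^\infty x^{2j-r}\{f^{(j)}(x)\}^2dx<\infty .
$$

A3[$p$]. $b=b_n>0$ satisfies $bn^{1/(2p+1)}\to0$.

The assumptions of IK listed in Subsection 1.2 imply A1 and A2[4]. Note that A2[$r$] allows the derivatives to be unbounded at the origin.

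For $j\ge1$, the integral below does not depend on $x$, and Lemma A.2 shows that it has an asymptotic expansion:
$$
\int_0^\infty\{\log(s/x)\}^jK_{tx}(x,s)\,ds\sim\sum_{k\ge1}\mu_{jk}t^k,\qquad t\to0 .
$$
Define
$$
B_p(x)=x^{-p}\sum_{j=1}^{2p}\frac{\mu_{jp}}{j!}\mathcal D^jf(x),\qquad \mathcal B_p=\|g_p^pB_p\|^2,\qquad \mathcal V_p=\frac{|\gamma|^{1/2}}{2\sqrt\pi}\int_0^\infty\frac{f(x)}{\sqrt{xg_p(x)}}\,dx,
$$
$$
\Psi_{\mathbf a}(y)=T_{\mathbf a,1}[z\mapsto e^{-zy}],\qquad\lambda(\mathbf a)=\sqrt{8/\pi}\int_0^\infty\Psi_{\mathbf a}^2(y^2)\,dy .
$$
Thus $\lambda(\mathbf 1_2)=27/16$, which is the constant of IK, and $\lambda(\mathbf 1_3)=2265/1024$.

**Theorem 1** *Let $\gamma\ne0$, $c\ge1$, $p\ge1$ and $\mathbf a\in(0,\infty)^p$ be fixed. Suppose that* A1 *and* A3[$p$] *hold.*

(i). *Under* A2[$2p$],
$$
MISE[\widehat f^{(G)}_{b,\mathbf a}]=b^{2p}\Pi^2(\mathbf a)\mathcal B_p+n^{-1}b^{-1/2}\lambda(\mathbf a)\mathcal V_p+o(b^{2p}+n^{-1}b^{-1/2}).
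$$

(ii). *Under* A2[$r$] *with $1\le r<2p$,*
$$
MISE[\widehat f^{(G)}_{b,\mathbf a}]=n^{-1}b^{-1/2}\lambda(\mathbf a)\mathcal V_p+o(b^{r}+n^{-1}b^{-1/2}).
$$

If $\mathcal B_p>0$, the AMISE in (i) is minimized at
$$
b=\Big\{\frac{\lambda(\mathbf a)\mathcal V_p}{4p\,\Pi^2(\mathbf a)\mathcal B_p\,n}\Big\}^{2/(4p+1)},
$$
which satisfies A3[$p$]. The minimum is
$$
\frac{4p+1}{(4p)^{4p/(4p+1)}}\{\Pi(\mathbf a)\lambda^{2p}(\mathbf a)\}^{2/(4p+1)}\mathcal B_p^{1/(4p+1)}\mathcal V_p^{4p/(4p+1)}\,n^{-4p/(4p+1)}.\tag{6}
$$
The next result extends Corollary 5 of IK to all orders.

**Corollary 2** *For every $p$ and $\mathbf a\in(0,\infty)^p$, we have $\Pi(\mathbf a)\lambda^{2p}(\mathbf a)\ge\lambda^{2p}(\mathbf 1_p)$, with equality if and only if $a_1=\dots=a_p$. Hence the limiting estimator minimizes* (6).

### 3.2. Estimators of increasing order

Let $0<\theta\le\pi/2$ and $M>0$. We denote by $\mathcal A(\theta,M)$ the set of densities on $(0,\infty)$ that extend holomorphically to the sector $\{z\ne0:|\arg z|<\theta\}$ and satisfy there
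$$
|f(z)|\le\frac{M}{1+|z|}.
$$
Neither differentiability at the origin nor a finite moment is required.

Each bounded gamma, Weibull or Amoroso density belongs to some $\mathcal A(\theta,M)$. So do the log-normal, inverse Gaussian and Lomax densities, and finite mixtures of all these. This covers the four densities in the simulations of IK.

**Theorem 3** *Let $\gamma\ne0$, $c\ge1$ and $0<\theta\le\pi/2$. There are $\tau_0,C_0>0$, depending only on $(\gamma,c,\theta)$, with the following property. If $n\ge3$, $p=\lceil\log n\rceil$, $0<t\le\tau_0/p$ and $f\in\mathcal A(\theta,M)$, then*
$$
MISE[\widehat f^{(P)}_{t,p}]\le\frac{2M^2}{n}+\frac{C_0}{n}\sqrt{\frac pt}\,\Big\{M+\int_{1/n}^\infty\frac{f(x)}x\,dx\Big\}.
$$
*In particular, for $t=\tau/p$ with a fixed $\tau\in(0,\tau_0]$,*
$$
\sup_{f\in\mathcal A(\theta,M)}MISE[\widehat f^{(P)}_{t,p}]=O(n^{-1}\log^2n),
$$
*and the MISE is $O(n^{-1}\log n)$ at each $f\in\mathcal A(\theta,M)$ with $E[1/X_1]<\infty$.*

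Neither logarithm can be removed from the uniform bound.

**Theorem 4** *Let $0<\theta\le\pi/2$ and $M\ge3$. With the infimum taken over all estimators,*
$$
\liminf_{n\to\infty}\frac n{\log^2n}\inf_{\widehat f}\sup_{f\in\mathcal A(\theta,M)}MISE[\widehat f]>0 .
$$

### 3.3. A nonnegative data-driven estimator

We remove the tuning constants by the linear aggregation of Rigollet and Tsybakov (2007). Let $n_1=\lfloor n/2\rfloor$. From $X_1,\dots,X_{n_1}$, compute $\widehat f^{(G)}_{b,\mathbf 1_p}$ and $\widehat f^{(P)}_{t,p}$ for
$$
1\le p\le\lceil\log n_1\rceil,\qquad b,t\in\{2^{-j}:1\le j\le\log_2n_1\},
$$
and discard any that are not square integrable. Let $\{\phi_k\}$ be an orthonormal basis of their span, and put
$$
\widehat f^{\,*}(x)=\max\Big\{0,\ \frac1{n-n_1}\sum_{i>n_1}\sum_k\phi_k(X_i)\phi_k(x)\Big\}.
$$

**Theorem 5** *Let $\gamma\ne0$ and $c\ge1$.*

(i). *For every $r\ge1$ and each $f$ satisfying* A1 *and* A2[$r$], $MISE[\widehat f^{\,*}]=o(n^{-2r/(2r+1)})$.

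(ii). *For every $\theta\in(0,\pi/2]$ and $M>0$, $\sup_{f\in\mathcal A(\theta,M)}MISE[\widehat f^{\,*}]=O(n^{-1}\log^2n)$.*

With $r=4$, part (i) gives $o(n^{-8/9})$ at every density covered by Theorem 4 of IK. This statement is not uniform in $f$. The corresponding phenomenon for symmetric kernels is described by Tsybakov (2009; Section 1.2.4).

### 3.4. Estimators with a constant smoothing parameter

Let $\widehat f^{(C)}_{b,\mathbf a}(x)=T_{\mathbf a,b}[\widehat f_\cdot(x)]$. This is the direct higher-order version of the additive estimator of IK.

**Theorem 6** *Let $\gamma\notin\{0,1\}$, with $c\ge1$ if $\gamma>0$ and $c>1$ if $\gamma<0$. Fix $p\ge2$ and $\mathbf a\in(0,\infty)^p$. Suppose that* A1 *holds, that $f$ is twice continuously differentiable on $[0,\infty)$ with $f''(0)\ne0$, and that $b\to0$. Then there is $\delta>0$ such that, for all large $n$,*
$$
MISE[\widehat f^{(C)}_{b,\mathbf a}]\ge\delta(b^5+n^{-1}b^{-1/2})\ge\delta n^{-10/11}.
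$$

For these kernels, therefore, $\widehat f^{(C)}_{b,\mathbf a}$ misses the rate in (6) for every $p\ge3$, even at the exponential density.

## 4. Concluding remark

With a smoothing parameter that shrinks toward the origin, the limiting correction of IK works at every order and for every Amoroso kernel. At order $\log n$, it is rate-minimax on $\mathcal A(\theta,M)$ for $M\ge3$.

We have not determined the minimax constant or studied finite sample performance. Theorem 6 concerns fixed nodes only. Our nonnegative estimator is a positive part, and we make no claim about the multiplicative estimator of IK.

## Appendix A: Proofs of the results in Section 3

### A1 Technical lemmas

The constant $C$ may change from line to line and may depend on $(\gamma,c)$. It never depends on the truncation index $N$. It depends on $p$ and $\mathbf a$ only where these are fixed.

Write $K_{zx}(x,s)=s^{-1}k_z(\log(s/x))$. By (1),
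$$
k_z(u)=\frac{|\gamma|\Lambda^\alpha}{\Gamma(\alpha)}\exp(\alpha\gamma u-\Lambda e^{\gamma u}),\qquad\alpha=\frac{1+c_0z}{|\gamma|z},\qquad\Lambda=\Big\{\frac{\Gamma(\alpha+1/\gamma)}{(1+cz)\Gamma(\alpha)}\Big\}^\gamma,
$$
where $c_0=c$ if $\gamma>0$ and $c_0=c+1$ if $\gamma<0$. Put $\ell_t(u)=T_{\mathbf a,t}[k_\cdot(u)]$. Then $T_{\mathbf a,tx}[\widehat f_\cdot(x)]$ is the average of the variables $Z_i=X_i^{-1}\ell_t(\log(X_i/x))$, and
$$
E[Z_1]=\int_{\mathbb R}\ell_t(u)f(xe^u)\,du,\qquad E[Z_1^2]=\frac1x\int_{\mathbb R}e^{-u}\ell_t^2(u)f(xe^u)\,du.\tag{A1}
$$

Suppose that $F$ is holomorphic near the union $\Delta$ of the discs $|z-a_jt|\le a_jt/2$. Cauchy's estimates and (2) give
$$
|T_{\mathbf a,t}[F]|\le C_{\mathbf a}\sup_\Delta|F|,\qquad\text{with } C_{\mathbf 1_p}=2^p.\tag{A2}
$$
These discs lie in the sector $|\arg z|<\pi/3$, where $\operatorname{Re}(1/z)\ge1/(2|z|)$.

Finally, let $A_*=\sqrt{|\gamma|/(2\pi)}$ and
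$$
D(u)=(e^{\gamma u}-1-\gamma u)/|\gamma| .
$$
For real $u$, we have $D(u)\ge C^{-1}\min(u^2,|u|)$ and $|e^{\gamma u}-1|\le C\{1+D(u)\}$.

**Lemma A.1** *There is $z_0>0$ such that, for $0<z<z_0$,*
$$
k_z(u)=z^{-1/2}e^{-D(u)/z}A(z,u),\tag{A3}
$$
*where $A$ is holomorphic on $\Sigma\times\mathbb C$, with $\Sigma=\{|z|<z_0,\ \operatorname{Re}z>0\}$, and has the following properties.*

(i). *$|A|+|\partial_zA|\le Ce^{CD(u)}$ on $\Sigma\times\mathbb R$, and $A(z,u)\to A_*$ as $(z,u)\to(0,0)$.*

(ii). *For each $N\ge1$, there is $A_N$, holomorphic on $\{|z|<z_0/N\}\times\mathbb C$, with $A_N(0,0)=A_*$. For $|z|<z_0/N$ and complex $|u|\le1$, it satisfies $|A_N|\le C$, and also $|A-A_N|\le(CN|z|)^N$ if $z\in\Sigma$.*

We use (A3) to define $k_z$ for $z\in\Sigma$.

**Proof** Write $\log\Gamma(\alpha)=(\alpha-\frac12)\log\alpha-\alpha+\frac12\log2\pi+J(\alpha)$. Then $\Lambda=\alpha e^\eta$, where
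$$
\eta=\gamma\Big\{\Big(\alpha+\frac1\gamma-\frac12\Big)\log\Big(1+\frac1{\gamma\alpha}\Big)-\frac1\gamma+J\Big(\alpha+\frac1\gamma\Big)-J(\alpha)-\log(1+cz)\Big\}.
$$
Substitution gives (A3), with
$$
A(z,u)=A_*\exp\{-c_0D(u)+q_1(z)+q_2(z)(e^{\gamma u}-1)\},
$$
$$
q_1=\tfrac12\log(1+c_0z)-J(\alpha)-\alpha(e^\eta-1-\eta),\qquad q_2=-\alpha(e^\eta-1).
$$

Let $J_N(\alpha)=\sum_{k=1}^N\mathsf B_{2k}/\{2k(2k-1)\alpha^{2k-1}\}$, where $\mathsf B_{2k}$ are the Bernoulli numbers. For $|\arg\alpha|<\pi$, the error $|J-J_N|$ is at most $\sec^{2N+2}(\frac12\arg\alpha)$ times the modulus of the first omitted term (Olver et al. (2010; Section 5.11(ii))). Since $|\mathsf B_{2k}|\le4(2k)!/(2\pi)^{2k}$,
$$
|J-J_N|\le(CN/|\alpha|)^{2N+1}\quad(|\arg\alpha|\le7\pi/8),\qquad|J_N|\le C/|\alpha|\quad(|\alpha|\ge N).
$$

Let $\Sigma'=\{0<|z|<2z_0,\ |\arg z|<3\pi/4\}$, with $z_0<1/2$ small. On $\Sigma'$, both $\alpha$ and $\alpha+1/\gamma$ have arguments in $[-7\pi/8,7\pi/8]$, and $|\eta|\le C|z|$. For $|z|<2z_0/N$, both have modulus at least $1/(2|\gamma z|)\ge N$.

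Define $\eta_N$, $q_{1,N}$, $q_{2,N}$ and $A_N$ by replacing $J$ with $J_N$. On $|z|<2z_0/N$, they are holomorphic, with a removable singularity at zero, and
$$
|\eta_N|+|q_{1,N}|\le C|z|,\qquad|q_{2,N}|\le C .
$$
If also $z\in\Sigma'$, then, since $N|z|<1$,
$$
|q_i-q_{i,N}|\le C|z|^{-1}(CN|z|)^{2N+1}\le(C'N|z|)^N .
$$
This proves (ii).

Taking $N=1$ gives $|q_i(z)-q_{i,1}(0)|\le C|z|$ on $\Sigma'$, with $q_{1,1}(0)=0$. For $z\in\Sigma$, the disc of radius $|z|/2$ about $z$ lies in $\Sigma'$. Cauchy's estimate gives $|q_i'(z)|\le C$, and (i) follows. □

The next lemma is Laplace's method with explicit dependence on the number of terms. For $\sigma\in(0,1]$, let $\Phi_\sigma$ be the set of continuous functions $\varphi$ on $\mathbb R\cup\{u\in\mathbb C:|u|<\sigma\}$ that are holomorphic in the disc and satisfy $|\varphi(u)|\le e^{|u|}$.

**Lemma A.2** *There are $C,C_1$, depending only on $(\gamma,c,\sigma)$, with the following property. Let $\varphi\in\Phi_\sigma$, $F(z)=\int_{\mathbb R}k_z(u)\varphi(u)du$ and $N\ge1$. There is $F_N$, holomorphic on $|z|<1/(C_1N)$, such that $|F_N|\le C$, $F_N(0)=\varphi(0)$, and*
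$$
|F(z)-F_N(z)|\le(CN|z|)^N\qquad\text{for }|\arg z|<\pi/3,\quad0<|z|<1/(C_1N).
$$

**Proof** By Lemma A.1 (i), the integrand of $F$ has an integrable majorant, locally uniformly for small $z$ in this sector. Thus $F$ is holomorphic there, and $T_{\mathbf a,t}$ commutes with the integral.

Near zero, the equation $D(u)=v^2$ has a holomorphic solution $u=U(v)$, real and increasing for real $v$, with $U(0)=0$ and $U'(0)=\sqrt{2/|\gamma|}$. Choose $v_0>0$ so that $U$ is holomorphic, with $|U|<\sigma$, near $|v|\le2v_0$. We make three changes to $F$, each with error at most $(CN|z|)^N$.

First, discard the real $u$ outside $U([-v_0,v_0])$. There $D(u)\ge v_0^2$, so the error is at most $Ce^{-1/(C|z|)}$. This suffices because $e^{-1/y}\le N!\,y^N$ for $y>0$.

Second, replace $A$ by $A_N$, using Lemma A.1 (ii). What remains is
$$
z^{-1/2}\int_{-v_0}^{v_0}e^{-v^2/z}\sum_{j\ge0}H_j(z)v^j\,dv,\qquad\sum_{j\ge0}H_j(z)v^j=A_N(z,U(v))\varphi(U(v))U'(v).
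$$
The $H_j$ are holomorphic on $|z|<z_0/N$, with $|H_j|\le C(2v_0)^{-j}$.

Third, drop the terms with $j\ge2N$ and extend the integral of the others to $\mathbb R$. The dropped sum on $|v|\le v_0$, and the retained sum on $|v|>v_0$, are both bounded by $C(|v|/v_0)^{2N}$. The error is therefore at most
$$
C|z|^{-1/2}\int_{\mathbb R}e^{-v^2/(2|z|)}(v/v_0)^{2N}dv\le(CN|z|)^N .
$$

We are left with
$$
F_N(z)=\sum_{j<N}\Gamma(j+\tfrac12)H_{2j}(z)z^j .
$$
Since $\Gamma(j+\frac12)\le\sqrt\pi N^j$, this is bounded by $C$ on $|z|<1/(C_1N)$ when $C_1$ is large. Finally, $F_N(0)=\sqrt\pi A_*\varphi(0)U'(0)=\varphi(0)$. □

**Lemma A.3** (i). *Fix $\mathbf a$, and let $G_t(v)=\sqrt t\,\ell_t(\sqrt t\,v)$. For small $t$, $|G_t(v)|\le Ce^{-2|v|}$ and $\int\ell_t=1$. As $t\to0$, for each $j\ge1$,*
$$
\int u^j\ell_t(u)\,du=(-1)^{p-1}\Pi(\mathbf a)\mu_{jp}t^p+O(t^{p+1}),\qquad\int e^{-\sqrt t\,v}G_t^2(v)\,dv\to\frac{|\gamma|^{1/2}\lambda(\mathbf a)}{2\sqrt\pi}.
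$$

(ii). *Let $\mathbf a=\mathbf 1_p$. There are $\tau_1,C>0$, depending only on $(\gamma,c,\sigma)$, such that, for all $p\ge1$, $0<t\le\tau_1/p$ and $\varphi\in\Phi_\sigma$,*
$$
\Big|\int\ell_t(u)\varphi(u)\,du-\varphi(0)\Big|\le(Cpt)^p,\qquad\int e^{2|u|}\ell_t^2(u)\,du\le C\sqrt{p/t}.
$$

**Proof** (i). By (A2) and Lemma A.1, for small $t$,
$$
|G_t(v)|\le C\exp\{-C^{-1}\min(v^2,|v|/\sqrt t)\}\le Ce^{-2|v|}.
$$
The identity $\int\ell_t=1$ follows from $\int k_z=1$. Lemma A.2, with $\varphi(u)=u^j/j!$ and $N=p+1$, gives
$$
\int u^jk_z(u)du=\sum_{k=1}^p\mu_{jk}z^k+O(|z|^{p+1})
$$
in the sector. Now (3) and (A2) give the moment formula.

By (A3), $\sqrt t\,k_{tz}(\sqrt t\,v)\to A_*z^{-1/2}e^{-|\gamma|v^2/(2z)}$, locally uniformly in $\operatorname{Re}z>0$. Hence $G_t$ converges pointwise to the function whose Fourier transform is $\Psi_{\mathbf a}(\xi^2/(2|\gamma|))$. Dominated convergence and Plancherel's theorem give the last limit.

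(ii). Apply Lemma A.2 with $N=p$. Put $R=1/(C_1p)$, and take $\tau_1\le1$ small enough that $t\le R/4$ and $2t<z_0$. By (A2),
$$
|T_{\mathbf 1_p,t}[F-F_p]|\le2^p(Cpt)^p .
$$
The Taylor series of $F_p$ about $t$ converges at zero, and $T_{\mathbf 1_p,t}[F_p]$ is the sum of its first $p$ terms. Cauchy's estimates on $|z-t|<3R/4$ give
$$
|T_{\mathbf 1_p,t}[F_p]-\varphi(0)|\le C\sum_{k\ge p}\{4t/(3R)\}^k\le(Cpt)^p .
$$
This proves the first inequality.

For the second, put $Y=D(u)/t$. The number $\ell_t(u)$ is the coefficient of $\zeta^{p-1}$ in
$$
\frac{k_{t(1-\zeta)}(u)}{1-\zeta}=t^{-1/2}A(t(1-\zeta),u)\,\frac{e^{-Y/(1-\zeta)}}{(1-\zeta)^{3/2}}=t^{-1/2}\Big(\sum_{j\ge0}d_j\zeta^j\Big)\Big(\sum_{m\ge0}e^{-Y}L_m^{(1/2)}(Y)\zeta^m\Big).
$$
Here $d_j=d_j(t,u)$ are the Taylor coefficients of $A(t(1-\zeta),u)$, and $L^{(1/2)}_m$ are the Laguerre polynomials.

Since $t(1-\zeta)\in\Sigma$ for all $|\zeta|<1$, Lemma A.1 (i) and Parseval's identity give
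$$
\sum_j|d_j|\le|d_0|+\frac\pi{\sqrt6}\Big(\sum_jj^2|d_j|^2\Big)^{1/2}\le Ce^{CD(u)}.
$$
For $Y>0$, we also have (Abramowitz and Stegun (1972; 22.14.13 and 22.10.14))
$$
|L_m^{(1/2)}(Y)|\le\binom{m+1/2}{m}e^{Y/2},\qquad e^{-Y}L_m^{(1/2)}(Y)=\frac1{\sqrt{\pi Y}}\int_0^\infty\frac{s^me^{-s}}{m!}\sin(2\sqrt{sY})\,ds .
$$
Thus $|e^{-Y}L_m^{(1/2)}(Y)|\le C\min(\sqrt p\,e^{-Y/2},Y^{-1/2})$ for $m<p$, and
$$
\ell_t^2(u)\le Ce^{CD(u)}\min\Big\{\frac pte^{-D(u)/t},\ \frac1{D(u)}\Big\}.
$$
On $|u|\le1$, this is at most $C\min(p/t,u^{-2})$, whose integral is at most $C\sqrt{p/t}$. If $\tau_1$ is small, the region $|u|>1$ contributes at most $C(p/t)e^{-1/(Ct)}\le Ct^{-2}e^{-1/(Ct)}\le C$. □

For the graded estimator, put $w(x)=g_p(x)/x$ and $t(x)=bw(x)$. Under A3[$p$],
$$
\bar t=\sup_{x\ge1/n}t(x)=bn^{1/(2p+1)}\to0 .
$$

**Lemma A.4** *Assume* A3[$p$]. *Let $W=w^r$ or $W(x)=\{xg_p(x)\}^{-1/2}$. Let $q\in\{1,2\}$ and $\int_0^\infty W|h|^q<\infty$. Then*
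$$
\sup_{0<\vartheta\le1}\int_{1/n}^\infty W(x)\int_{\mathbb R}e^{-|v|}\big|h(xe^{\vartheta\sqrt{t(x)}\,v})-h(x)\big|^q\,dv\,dx\to0 .
$$

**Proof** Put $\Omega(y)=e^yW(e^y)$ and $s(y)=\vartheta\sqrt{t(e^y)}$. Their logarithms are Lipschitz, uniformly in $n$ and $\vartheta$, and $s(y)\le\bar t^{1/2}$ for $y\ge-\log n$. For large $n$ and every real $y'$,
$$
\int_{-\log n}^\infty\frac{\Omega(y)}{\Omega(y')}\frac{e^{-|y-y'|/s(y)}}{s(y)}\,dy\le\int_{-\log n}^\infty\frac{e^{-|y-y'|/\{2s(y)\}}}{s(y)}\,dy\le C .
$$
Indeed, $s(y)/s(y')$ is bounded above and below when $|y-y'|\le1$, and elsewhere the last integrand is at most $C|y-y'|^{-2}$.

By Fubini's theorem, the expression in the lemma is at most $C\int W|h|^q$. By approximation, it is enough to treat a continuous $h$ with compact support in $(0,\infty)$.

The points $y=\log x$ within distance one of the support of $h(e^{\cdot})$ contribute $o(1)$, by uniform continuity. At distance $d>1$, the inner integral is at most $Ce^{-d/\sqrt{\bar t}}$ and $\Omega(y)\le Ce^{Cd}$. These points also contribute $o(1)$. □

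### A2 Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1** Put $r=2p$ in case (i), and write $t=t(x)$. Each $\mathcal D^jf$ is a linear combination of the $x^if^{(i)}$ with $1\le i\le j$. Also, $w^r=x^{-r/(2p+1)}$ is integrable on $(0,1)$, and $w^r=x^{-r}$ on $[1,\infty)$. Hence A2[$r$] gives
$$
\int_0^\infty w^r(\mathcal D^jf)^2dx<\infty,\qquad1\le j\le r.\tag{A4}
$$

For $x\ge1/n$, apply Taylor's formula to $u\mapsto f(xe^u)$ in (A1):
$$
Bias[\widehat f^{(G)}_{b,\mathbf a}(x)]=\sum_{j=1}^r\frac{\mathcal D^jf(x)}{j!}\int u^j\ell_t(u)\,du+\mathcal R(x),
$$
$$
\mathcal R(x)=\frac{t^{r/2}}{(r-1)!}\int_0^1(1-\vartheta)^{r-1}\int v^rG_t(v)\{\mathcal D^rf(xe^{\vartheta\sqrt t\,v})-\mathcal D^rf(x)\}\,dv\,d\vartheta .
$$
Since $|v^rG_t(v)|\le Ce^{-|v|}$, the Cauchy–Schwarz inequality and Lemma A.4 give $\int_{1/n}^\infty\mathcal R^2=o(b^r)$.

Let $S=\sum_{j=1}^r|\mathcal D^jf|$. By Lemma A.3 (i), the sum in the bias equals, uniformly in $x\ge1/n$,
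$$
\begin{cases}(-1)^{p-1}\Pi(\mathbf a)b^pg_p^pB_p+O(\bar t\,b^pw^pS),&r=2p,\\ O(\bar t^{1/2}b^{r/2}w^{r/2}S),&r<2p.\end{cases}
$$
The interval $[0,1/n)$ adds $O(n^{-1})$ to the integrated squared bias. By (A4), the total is
$$
\chi_{\{r=2p\}}b^{2p}\Pi^2(\mathbf a)\mathcal B_p+o(b^r)+O(n^{-1}).
$$
In particular, $\|E\widehat f^{(G)}_{b,\mathbf a}\|=O(1)$.

Next let $W(x)=\{xg_p(x)\}^{-1/2}$. This is integrable on $(0,1)$ and bounded on $[1,\infty)$, so $\int Wf<\infty$. By (A1),
$$
n\int_0^\infty V[\widehat f^{(G)}_{b,\mathbf a}(x)]\,dx=b^{-1/2}\int_{1/n}^\infty W(x)\int e^{-\sqrt t\,v}G_t^2(v)f(xe^{\sqrt t\,v})\,dv\,dx+O(1).
$$
By Lemma A.4 with $q=1$, replacing $f(xe^{\sqrt t\,v})$ by $f(x)$ changes the double integral by $o(1)$. By Lemma A.3 (i), it then tends to $\lambda(\mathbf a)\mathcal V_p$. Since $n^{-1}=o(n^{-1}b^{-1/2})$, both statements follow. □

**Proof of Corollary 2** We have $\lambda(s\mathbf a)=s^{-1/2}\lambda(\mathbf a)$ and $\Pi(s\mathbf a)=s^p\Pi(\mathbf a)$. So we may assume $\Pi(\mathbf a)=1$.

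For $s>0$, the polynomial interpolating $z\mapsto(s+z)^{-1}$ at $\mathbf a$ is $\{1-\prod_j(a_j-z)/(a_j+s)\}/(s+z)$. Therefore
$$
\int_0^\infty e^{-sy}\Psi_{\mathbf a}(y)\,dy=\frac1s\Big(1-\prod_j\frac{a_j}{a_j+s}\Big).
$$
It follows that $\Psi_{\mathbf a}(y)=P[\sum_jE_j/a_j>y]$, where the $E_j$ are independent standard exponential variables.

The inequality $\Psi_{\mathbf a}\ge\Psi_{\mathbf 1_p}$ is now a known stochastic comparison (Bon and Păltănea (1999)). We recall a proof in the manner of Yu (2011). The vector $(\log E_j)_j$ has a log-concave density, and marginals of log-concave functions are log-concave by Prékopa's theorem. Hence $P[\sum_je^{\xi_j}E_j\le y]$ is log-concave in $(\xi_1,\dots,\xi_p)$. It is also symmetric, so its maximum on $\sum_j\xi_j=0$ is attained at zero.

Thus $\lambda(\mathbf a)\ge\lambda(\mathbf 1_p)$. If $\mathbf a\ne\mathbf 1_p$, then $\int_0^\infty\Psi_{\mathbf a}=\sum_j1/a_j>p=\int_0^\infty\Psi_{\mathbf 1_p}$, so the inequality is strict. □

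### A3 Proofs of Theorems 3–5

**Proof of Theorem 3** Let $\sigma=\min(\theta,1)$. For each $x>0$, the function $\varphi(u)=(1+x)f(xe^u)/M$ belongs to $\Phi_\sigma$, since $1+x\le e^{|u|}(1+|xe^u|)$.

Take $\tau_0=\min\{\tau_1,1/(eC)\}$, with the constants of Lemma A.3 (ii). For $x\ge1/n$, that lemma and (A1) give
$$
|Bias[\widehat f^{(P)}_{t,p}(x)]|\le\frac{Me^{-p}}{1+x}\le\frac M{n(1+x)} .
$$
On $(0,1/n)$, the bias is at most $M$ in absolute value. The integrated squared bias is therefore at most $2M^2/n$.

Put $I_n=\int_{1/n}^\infty x^{-1}f(x)dx$. Since $f\le M$, we have $\int_{1/n}^\infty x^{-1}f(xe^u)dx\le I_n+M|u|$. By (A1) and Lemma A.3 (ii),
$$
\int_0^\infty V[\widehat f^{(P)}_{t,p}(x)]\,dx\le\frac1n\int e^{-u}\ell_t^2(u)(I_n+M|u|)\,du\le\frac Cn\sqrt{\frac pt}\,(I_n+M).
$$
The last assertions follow from $I_n\le M\log(n+1)$ and $I_n\le E[1/X_1]$. □

**Proof of Theorem 4** It is enough to treat $\theta=\pi/2$ and $M=3$. We construct about $\log^2n$ orthonormal perturbations of $f_0(x)=(1+x)^{-2}$. Note that $|f_0(z)|\le2(1+|z|)^{-2}$ for $\operatorname{Re}z>0$.

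Let $h_0,h_1,\dots$ be the orthonormal Hermite functions. For $0<\varrho<1$ and real $u,v$, Mehler's formula gives
$$
\sum_{k\ge0}\varrho^k|h_k(u+iv)|^2=\frac{\exp(-su^2+v^2/s)}{\sqrt{\pi(1-\varrho^2)}},\qquad s=\frac{1-\varrho}{1+\varrho}.
$$
For $m\ge1$, take $\varrho=e^{-1/\sqrt m}$. Then $\varrho^{-m}=e^{\sqrt m}$, $1-\varrho^2\ge s\ge1/(3\sqrt m)$ and $-su^2\le4/s-4|u|$. So, for an absolute constant $\kappa$,
$$
\sum_{k\le m}|h_k(u+iv)|^2\le\exp(2\kappa\sqrt m-4|u|),\qquad|v|\le\pi/2 .
$$

Put $d=\kappa\sqrt m$. The functions $x^{-1/2}h_k(\log x+d)$, $0\le k\le m$, are orthonormal in $L^2(0,\infty)$. Every $\psi$ in their real span with $\|\psi\|=1$ is holomorphic for $\operatorname{Re}z>0$, and satisfies there
$$
|\psi(z)|\le|z|^{-1/2}\exp\big(d-2\big|\log|z|+d\big|\big).
$$
The right side is at most $e^{3d/2}$ for $|z|\le1$, and at most $|z|^{-5/2}$ for $|z|\ge1$. Consequently,
$$
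|\psi(z)|\le\frac{4e^{3d/2}}{(1+|z|)^2},\qquad\int_0^\infty\frac{\psi^2}{f_0}\,dx\le4\|\psi\|^2+4\int_1^\infty x^{-3}dx=6.\tag{A5}
$$
The span has dimension $m+1$, so it contains orthonormal functions $\psi_1,\dots,\psi_m$ with integral zero.

Take $m=\lfloor(\log n)^2/(6\kappa)^2\rfloor$, so that $e^{3d/2}\le n^{1/4}$. With $\delta=(48n)^{-1/2}$, define
$$
f_\epsilon=f_0+\delta\sum_{k=1}^m\epsilon_k\psi_k,\qquad\epsilon\in\{-1,1\}^m .
$$
By (A5), for large $n$,
$$
|f_\epsilon(z)-f_0(z)|\le\frac{4\delta\sqrt m\,n^{1/4}}{(1+|z|)^2}\le\frac1{2(1+|z|)^2}.
$$
Hence $f_\epsilon\ge f_0/2$ on $(0,\infty)$, and $f_\epsilon\in\mathcal A(\pi/2,3)$.

Suppose that $\epsilon$ and $\epsilon'$ differ in one coordinate. By (A5), the Kullback–Leibler divergence between the two laws of the sample is at most
$$
n\int_0^\infty\frac{(f_\epsilon-f_{\epsilon'})^2}{f_{\epsilon'}}\,dx\le48n\delta^2=1 .
$$
Under this condition, Assouad's lemma (Tsybakov (2009; Theorem 2.12)) states that every estimator of $\epsilon$ has maximal expected Hamming loss at least $m/(4e)$.

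Given $\widehat f$, estimate $\epsilon_k$ by the sign of $\langle\widehat f-f_0,\psi_k\rangle$. By Bessel's inequality, $\|\widehat f-f_\epsilon\|^2$ is at least $\delta^2$ times the Hamming loss. The maximal MISE is thus at least $m/(192en)$. □

**Proof of Theorem 5** Taking the positive part does not increase the loss. Condition on $X_1,\dots,X_{n_1}$. Each empirical coefficient is unbiased for $\langle f,\phi_k\rangle$, with variance at most $\sup f/(n-n_1)$. There are $O(\log^2n)$ coefficients. The projection of $f$ on the span is at least as close to $f$ as any candidate $\widetilde f$. Hence
$$
MISE[\widehat f^{\,*}]\le\min_{\widetilde f}MISE[\widetilde f]+C(\sup f)\,n^{-1}\log^2n.\tag{A6}
$$
Here we used that a candidate with finite MISE is almost surely not discarded.

(i). Fix $p>r/2$ and $\kappa>0$. For large $n$, the grid contains a $b$ with $\kappa\le bn_1^{2/(2r+1)}<2\kappa$, and this sequence satisfies A3[$p$]. Theorem 1 (ii) and (A6) give
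$$
\limsup_{n\to\infty}n_1^{2r/(2r+1)}MISE[\widehat f^{\,*}]\le\lambda(\mathbf 1_p)\mathcal V_p\,\kappa^{-1/2}.
$$
The left side does not depend on $\kappa$, so it is zero.

(ii). Take $p=\lceil\log n_1\rceil$. For large $n$, the grid contains a $t$ with $\tau_0/2<pt\le\tau_0$. Apply Theorem 3 and (A6). □

### A4 Proof of Theorem 6

For fixed $x>0$, (A1) and Lemma A.3 (i), with $t=b/x$, give
$$
nb^{1/2}V[\widehat f^{(C)}_{b,\mathbf a}(x)]\to\lambda(\mathbf a)|\gamma|^{1/2}\frac{f(x)}{2\sqrt{\pi x}} .
$$
By Fatou's lemma, the integrated variance is eventually at least a positive multiple of $n^{-1}b^{-1/2}$.

For the bias, put $\mathcal L(y,s)=T_{\mathbf a,1}[K_\cdot(y,s)]$ for $y>0$. By scaling,
$$
E[\widehat f^{(C)}_{b,\mathbf a}(by)]=\int_0^\infty\mathcal L(y,s)f(bs)\,ds .
$$
The moments of $K_z(y,\cdot)$ of orders $0$, $1$ and $2$ are $1$, $y+cz$ and $y^2Q(z/y)$, where
$$
Q(z)=z^2\mathcal M(c+1/z),\qquad\mathcal M(\rho)=\rho^2\frac{\Gamma(\alpha_\gamma(\rho))\Gamma(\alpha_\gamma(\rho)+2/\gamma)}{\Gamma^2(\alpha_\gamma(\rho)+1/\gamma)} .
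$$
Each $z$-derivative of $K_z(y,s)$ is $K_z(y,s)$ times a polynomial in $\log s$ and $s^\gamma$. Since $y/z+c>1$, it is integrable against $1+s^2$, locally uniformly in $z$. By (3) and $p\ge2$, the corresponding moments of $\mathcal L(y,\cdot)$ are $1$, $y$ and $y^2T_{\mathbf a,1/y}[Q]$.

Because $f$ is bounded, $|f(s)-f(0)-f'(0)s|\le Cs^2$ for all $s\ge0$. Dominated convergence gives
$$
b^{-2}Bias[\widehat f^{(C)}_{b,\mathbf a}(by)]\to\tfrac12f''(0)\,y^2\{T_{\mathbf a,1/y}[Q]-1\}.
$$
By Fatou's lemma, the integrated squared bias is eventually at least a positive multiple of $b^5$, unless $T_{\mathbf a,t}[Q]=1$ for all $t>0$. By (2), $t\mapsto T_{\mathbf a,t}[Q]$ is meromorphic on $\mathbb C\setminus\{0\}$. It therefore suffices to show that it has a pole.

All poles of $\mathcal M$ are real and smaller than $c$. There is at least one:

- If $\gamma<0$, then $\alpha_\gamma(\rho)+2/\gamma=(\rho-1)/|\gamma|$, and $\rho=1$ is a pole.
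- If $\gamma>0$ and $1/\gamma$ is not an integer, then $\rho=-2$ is a pole, since $1/\Gamma(-1/\gamma)\ne0$ and $\Gamma$ has no zeros.
- If $1/\gamma=k\ge2$ is an integer, then $\mathcal M(\rho)=\rho^2\prod_{i=0}^{k-1}(k\rho+k+i)/(k\rho+i)$ has a pole at $\rho=-1/k$.

Let $\rho_*$ be the largest pole. Then $z_*=-1/(c-\rho_*)$ is the pole of $Q$ of largest modulus. Let $a_*$ be the smallest node that has a nonzero weight in (2).

At $t=z_*/a_*$, the terms from larger nodes are regular, because $|a_jt|>|z_*|$. Among the terms from $a_*$, the highest derivative with a nonzero weight has a pole of strictly higher order than the others. Thus $T_{\mathbf a,t}[Q]$ has a pole at $z_*/a_*$, which proves the first inequality.

The second follows by treating $b\ge n^{-2/11}$ and $b<n^{-2/11}$ separately. □
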